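# Markov exchangeable words follow their empirical chain: the optimal finite de Finetti rate and a bound over subgraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random word is Markov exchangeable if its probability depends only on its first letter and its transition counts. Infinite stationary sequences with this symmetry are mixtures of Markov chains, and finite ones are approximately so. We determine the order of the error. For stationary words of length $n$ on $d$ letters, the worst-case total variation distance from $k\ge4$ consecutive letters to the nearest mixture is $\min\{1,dk/n\}$, up to universal constants. Without stationarity, the order is $\min\{1,dr/R\}$ for the first $r$ of $R$ excursions from the initial letter. In contrast to the exchangeable case, the dependence on $d$ cannot be removed. Nevertheless, on every subset $G$ of letters the error is $O(|G|^2r/R)$ up to a logarithm, however many other letters occur and however rare they are. One mixture, the empirical chain of the whole word, achieves this for all subsets. The proof builds on a reassembly identity of Mou and Qian for temporal difference learning.

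## 1 Introduction

De Finetti's theorem represents an infinite exchangeable sequence as a mixture of i.i.d. sequences. For a sequence of length $n$ the representation is approximate. Diaconis and Freedman (1980a) showed that $k$ coordinates are within $dk/n$ of a mixture when there are $d$ letters, and within $k(k-1)/(2n)$ on any alphabet.

The corresponding symmetry for dependent data is *Markov exchangeability*. An infinite Markov exchangeable sequence is a mixture of Markov chains if it is stationary (Freedman, 1962) or recurrent (Diaconis and Freedman, 1980b). Zaman (1986) proved a finite form under stationarity. The quantity at stake is

$$
\varepsilon(d,k,n)=\sup_X\ \inf_Y\ d_{\rm TV}(X_{1:k},Y_{1:k}),
$$

where $X$ is a stationary Markov exchangeable word of length $n$ on $d$ letters, and $Y$ is a mixture of time-homogeneous Markov chains. To our knowledge, the order of this quantity has remained undetermined.

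The difficulty is uneven coverage. Given its counts, the word draws from one urn per letter, without replacement. Some urns may be almost empty, and the word itself decides how often each is used. The urns are also dependent, because the draws must join into a single path.

Mou and Qian (2024) met a similar difficulty in reinforcement learning. They condition on the bag of observed transitions and reassemble it uniformly at random. A determinant identity then shows that the empirical chain computes averages over reassemblies, after collapsing onto any subgraph and with no coverage outside it. We carry this idea from averages to the law of the whole path.

Our first result is that, for all $d\ge2$ and $4\le k\le n$,

$$
\frac1{40}\min\Big\{1,\frac{dk}{n}\Big\}\ \le\ \varepsilon(d,k,n)\ \le\ 85\min\Big\{1,\frac{dk}{n}\Big\}. \tag{1}
$$

Thus a uniform finite de Finetti theorem holds exactly when $k=o(n/d)$. We also obtain the optimal order without stationarity.

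Our second result localizes the error. Suppose the first letter occurs $R$ times, and observe $r$ excursions from it. Up to a logarithm, every set $G$ containing that letter satisfies

$$
\text{error of the empirical chain, watched on }G\ \lesssim\ |G|^2\,\frac rR .
$$

The approximating mixture does not depend on $G$, and the bound involves no letter outside $G$.

Section 2 defines the empirical chain and states the upper bounds for the whole word. Section 3 gives the subgraph bound, and Section 4 the lower bounds. The proofs are in Section 5, and Section 6 discusses what remains open.

### 1.1 Additional related work

**Finite exchangeability.** For exchangeable words, the entropy bound of Stam (1978) and Pinsker's inequality give an error $O(\sqrt d\,k/n)$. Gavalakis, Johnson and Kontoyiannis (2024) survey such bounds. By (1), neither this rate nor an alphabet-free rate extends to Markov exchangeability.

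**Markov exchangeability.** Whittle (1955) counted words with given transition counts. Zaman (1984) gave their urn description, which is a form of the BEST bijection (van Aardenne-Ehrenfest and de Bruijn, 1951). That paper and Zaman (1986) are the closest predecessors of Theorem 1. Fortini et al. (2002) study successor sequences, and Di Cecco (2009) studies extendibility of binary words. Halberstam and Hutchcroft (2024) treat infinite transient sequences.

**Techniques.** Embedding urns in continuous time goes back to Athreya and Karlin (1968) and to Rubin's construction in Davis (1990). Bounding total variation through predictable characteristics is in the spirit of Kabanov, Liptser and Shiryaev (1986). Combining a fixed sum with influences of one sign is familiar from negative dependence (Feder and Mihail, 1992; Pemantle and Peres, 2014). The determinant identity, Lemma 3, is due to Mou and Qian. The main new estimates are Lemmas 2 and 4 and Proposition 2.

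## 2 Problem setup and guarantees for the whole word

Let $X=(X_1,\dots,X_n)$ take values in a countable alphabet. It is *Markov exchangeable* if any two words with the same first letter and the same transition counts are equally likely. It is *stationary* if, for each $k$, all blocks of $k$ consecutive letters have the same law. We use $d_{\rm TV}(P,Q)=\sup_E|P(E)-Q(E)|$.

### 2.1 The empirical chain

Close the word by setting $X_{n+1}=X_1$, and define

$$
\mathsf C_{uv}=\#\{i\le n:(X_i,X_{i+1})=(u,v)\},\qquad
N_u=\sum_v\mathsf C_{uv}=\sum_v\mathsf C_{vu}.
$$

Let $\mathcal O=\{u:N_u>0\}$. The *bag* is $\mathcal T=(X_1,X_n,\mathsf C)$. Markov exchangeability says that, given $\mathcal T$, the word is uniform among all words with that bag.

The kernel $\widehat P(u,v)=\mathsf C_{uv}/N_u$ is irreducible on $\mathcal O$ and has stationary law $N/n$. Given $\mathcal T$, let $\widehat X$ be the chain with this kernel started at $X_1$. Let $\widehat X^{\rm st}$ be the same chain started from $N/n$. Unconditionally, both are mixtures of Markov chains.

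Write $x=X_1$ and $R=N_x$. For a path starting at $x$, the superscript $[r]$ denotes the segment ending at its $r$th return to $x$, or the whole path if there is no such return.

### 2.2 The finite de Finetti theorem

**Theorem 1.** *Let $X$ be Markov exchangeable.*

*(a) If $X$ is stationary, then for every $k\le n$,*

$$
d_{\rm TV}\big(X_{1:k},\widehat X^{\rm st}_{1:k}\big)\le 85\,\frac{k\,\mathbb E|\mathcal O|}{n}.
$$

*(b) Without stationarity, conditionally on $\mathcal T$ and for every $1\le r<R$,*

$$
d_{\rm TV}\big(X^{[r]},\widehat X^{[r]}\big)\le 84\,\frac{|\mathcal O|\,r}{R}.
$$

The proof is in Subsection 5.1.

Neither part needs a mixing time or a lower bound on letter frequencies. The empirical kernel may have $|\mathcal O|^2$ nonzero entries, but the error is linear in $|\mathcal O|$.

The stationary start in (a) matters. Take a window of length $n$, with uniform phase, from the periodic sequence $0^n1^n0^n1^n\cdots$. This word is stationary and Markov exchangeable. Its first two letters differ with probability $1/n$, whereas those of $\widehat X$ differ with probability $n^{-1}\sum_{i<n}1/i$.

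## 3 Collapsed words and the bound over subgraphs

Theorem 1 becomes uninformative when most letters are rare. One may still hope that the empirical chain describes the order in which a few chosen letters appear, even when the paths between them run through rare letters.

For a path $\omega$, let $\omega|_G$ be the result of deleting all letters outside $G$. Given $\mathcal T$, let $p_w$ be the probability that one excursion of $\widehat X$ from $x$ visits $w$.

**Theorem 2.** *Let $X$ be Markov exchangeable, and condition on $\mathcal T$. For every $1\le r<R$ and every $G$ with $x\in G\subseteq\mathcal O$,*

$$
d_{\rm TV}\big(X^{[r]}|_G,\widehat X^{[r]}|_G\big)
\le\frac rR\Big(|G|^2+87|G|+8\,\#\{w\in G:rp_w<1\}\log\frac Rr\Big).
$$

The proof is in Subsection 5.3.

The logarithm is paid only for letters of $G$ that fewer than one of the $r$ excursions is expected to visit. Outside $G$ the counts are arbitrary. For example, almost all letters may occur only twice, in which case the empirical chain can be a poor approximation to the uncollapsed word.

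One could obtain a separate mixture for each $G$ by collapsing first and then fitting a chain. Theorem 2 shows that a single fit to the whole word serves every $G$.

## 4 Minimax lower bounds

The following bounds hold against all mixtures, with arbitrary initial laws and kernels.

**Theorem 3.**

*(a) For $d\ge2$ and $4\le k\le n$, there is a stationary Markov exchangeable word on at most $d$ letters such that every mixture $Y$ of Markov chains satisfies*

$$
d_{\rm TV}(X_{1:k},Y_{1:k})\ge\tfrac1{40}\min\{1,dk/n\}.
$$

*(b) For $1\le m<R$ and $1\le r<R$, there is a Markov exchangeable word on $m+1$ letters, whose first letter occurs $R$ times, such that every mixture $Y$ satisfies*

$$
d_{\rm TV}(X^{[r]},Y^{[r]})\ge\tfrac12\big(1-e^{-mr/R}\big).
$$

The proof is in Subsection 5.7.

Part (a) and Theorem 1(a) prove (1). Part (b) shows that Theorem 1(b) has the optimal order. It also shows that the dependence on $r/R$ in Theorem 2 is optimal up to the logarithm.

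## 5 Proofs

All multigraphs are finite and directed. Loops are allowed, and parallel edges are distinguishable. A multigraph is *balanced* if every vertex $u$ has equal indegree and outdegree, denoted $N_u$.

### 5.1 Proof of Theorem 1

On a balanced multigraph, reserve at most one outgoing edge at each vertex. Order the other outgoing edges uniformly, independently across vertices, and put the reserved edge last. The resulting *urn walk* leaves each vertex along its next unused edge. By balance, a walk started at $x$ stops only at $x$, after $N_x$ returns.

**Proposition 1 (Urn walks and Markov chains).** *Consider a connected balanced multigraph with $d$ vertices, $n$ edges and adjacency matrix $\mathsf C$. Let $P(u,v)=\mathsf C_{uv}/N_u$.*

*(i) For $1\le r\le N_x$, the vertex sequence of the first $r$ excursions of any urn walk from $x$ is within $84dr/N_x$, in total variation, of that of the $P$-chain.*

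*(ii) Let the start have law $N/n$, and let the reserved edges have any conditional law given the start. Then the first $k$ vertices, padded by a cemetery symbol if necessary, are within $84dk/n$ of those of the stationary $P$-chain.*

We prove this in Subsection 5.2 and first deduce the theorem.

Fix the bag. Let $D$ be the multigraph with adjacency matrix $\mathsf C$, and mark one edge $e_*$ from $X_n$ to $X_1$. Every word with this bag corresponds to the same number of Eulerian circuits ending with $e_*$. We may therefore realize $X$ from a uniform such circuit.

The BEST bijection identifies these circuits with the orderings of outgoing edges that satisfy two conditions: $e_*$ is last at its tail, and the last edges at the other vertices form a tree directed toward that tail (see Hu, Lyons and Tang, 2021, Lemma 2.7). Given all the last edges, the circuit is thus an urn walk. Proposition 1(i) and convexity of total variation prove (b).

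For (a), rotate the circuit by an independent uniform $I\in\{0,\dots,n-1\}$, and call the new word $\widetilde X$. Given $I\le n-k$, stationarity shows that $\widetilde X_{1:k}$ has the law of $X_{1:k}$. The two unconditional laws are therefore within $(k-1)/n$.

Given $\mathcal T$, the rotated circuit is uniform among all orderings of the edges that form a closed trail. Its starting vertex has law $N/n$. Conditioning on its final edge and then on all last exits again gives an urn walk. Apply Proposition 1(ii) and average over $\mathcal T$ to obtain (a). ∎

### 5.2 Proof of Proposition 1

We compare the walks in continuous time. For a path $Y$, let $\ell_u(t)$ be the time spent at $u$ up to time $t$. Let $J_{uv}(t)$ count jumps from $u$ to $v$, including loops. Put

$$
M_{uv}(t)=J_{uv}(t)-\mathsf C_{uv}\ell_u(t),\qquad
a_t=\sum_v\frac{M_{Y_tv}(t)^2}{\mathsf C_{Y_tv}},\qquad
V_t=\int_0^ta_s\,ds.
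$$

Sums with a count in the denominator range over positive counts.

Under $\mathbb Q$, the path jumps from $u$ to $v$ at rate $\mathsf C_{uv}$. Its jump chain is the $P$-chain. The $M_{uv}$ are orthogonal martingales with $\langle M_{uv}\rangle=\mathsf C_{uv}\ell_u$.

Under $\mathbb P$, give each unreserved edge an independent uniform mark in $(0,1)$, and give each reserved edge the mark $1$. The path crosses an edge when the time spent at its tail reaches its mark. Its jump chain is the urn walk.

We use the natural filtration, enlarged at time zero by an independent variable that has the same law under both measures. All expectations in this subsection are under $\mathbb Q$.

**Lemma 1 (Change of measure).** *For any start, any reserved edges, any stopping time $\tau$ and any $E\in\mathcal F_\tau$,*

$$
\mathbb Q(E)-\mathbb P(E)\le12\,\mathbb E\sqrt{V_\tau}+10\,\mathbb E\tau .
$$

**Lemma 2 (Normalized energy).** *Let $B$ be a nonempty vertex set, and let $\Gamma$ be an independent geometric variable on $\{1,2,\dots\}$. Let $\tau$ be the time of the $\Gamma$th jump ending in $B$. If the initial law satisfies $\mathbb E\ell_u(\tau)\le\rho$ for every $u$, then*

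$$
\mathbb E[V_\tau/\tau]\le3d\rho .
$$

The lemmas are proved below. In the setting of Lemma 2 we have $\mathbb E\tau\le d\rho$, so Cauchy–Schwarz gives $\mathbb E\sqrt{V_\tau}\le\sqrt3\,d\rho$. Average Lemma 1 over the start and the reserved edges to get

$$
\mathbb Q(E)-\mathbb P(E)\le(12\sqrt3+10)\,d\rho,\qquad E\in\mathcal F_\tau. \tag{2}
$$

For (i), take $B=\{x\}$ and $m=\mathbb E\Gamma=r$. An excursion makes $N_u/N_x$ visits to $u$ on average, each of mean duration $1/N_u$. Thus $\rho=r/N_x$.

For (ii), take $B$ to be the whole vertex set and $m=\mathbb E\Gamma=k$. Stationarity of the jump chain gives $\rho=k/n$.

In either case, intersect an event concerning the required segment with $\{\Gamma\ge m\}$. The intersection lies in $\mathcal F_\tau$. Under both measures, $\{\Gamma\ge m\}$ is independent of the path and has probability $(1-1/m)^{m-1}\ge1/e$. Since $e(12\sqrt3+10)<84$, inequality (2) proves the proposition. ∎

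#### 5.2.1 Proof of Lemma 1

Let $b_{uv}$ be the number of reserved edges from $u$ to $v$, so $\sum_vb_{uv}\le1$. Under $\mathbb P$, given the past at a time $t\le1/2$, the unused unreserved marks at $u$ are independent and uniform on $(\ell_u(t),1)$. While the path is at $u$, it therefore jumps to $v$ at rate

$$
\frac{\mathsf C_{uv}-b_{uv}-J_{uv}}{1-\ell_u}
=\mathsf C_{uv}-\frac{M_{uv}+b_{uv}}{1-\ell_u}.
$$

By the likelihood formula for point processes with bounded intensities (Brémaud, 1981, Chapter VI), $\mathbb P$ has a density $\Lambda_t$ with respect to $\mathbb Q$ on $\mathcal F_t$, for $t\le1/2$. It satisfies $\Lambda_0=1$ and

$$
d\Lambda_t=-\Lambda_{t-}\sum_{u,v}
\frac{M_{uv}(t-)+b_{uv}}{\mathsf C_{uv}(1-\ell_u(t))}\,dM_{uv}(t). \tag{3}
$$

A jump that is impossible under $\mathbb P$ sends $\Lambda$ to zero, so (3) remains valid after such a jump.

Let $\zeta=\tau\wedge\frac12\wedge\inf\{t:\Lambda_t\ge2\}$. Write $1-\Lambda_{t\wedge\zeta}=U_t+U'_t$, separating the terms $M_{uv}(t-)$ and $b_{uv}$ in (3). Up to $\zeta$ we have $\Lambda_{t-}/(1-\ell_u(t))\le4$, and hence $\langle U\rangle_\zeta\le16V_\tau$.

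Lenglart's inequality states that a locally square-integrable martingale started at zero, with continuous predictable variation, satisfies $\mathbb E\sup|U|\le3\,\mathbb E\langle U\rangle_\infty^{1/2}$ (Revuz and Yor, 1999, Proposition IV.4.7, applied to $U^2$). Thus $\mathbb E|U_\zeta|\le12\,\mathbb E\sqrt{V_\tau}$.

We bound the other term by its total variation:

$$
\mathbb E|U'_\zeta|
\le4\sum_{u,v}\frac{b_{uv}}{\mathsf C_{uv}}\,
\mathbb E\big[J_{uv}(\zeta)+\mathsf C_{uv}\ell_u(\zeta)\big]
=8\sum_{u,v}b_{uv}\,\mathbb E\ell_u(\zeta)\le8\,\mathbb E\tau .
$$

If $\zeta<\tau\wedge\frac12$, then $\Lambda_\zeta\ge2$. So in all cases $(1-\Lambda_{\tau\wedge1/2})_+\le|1-\Lambda_\zeta|$. Consequently,

$$
\mathbb Q(E)-\mathbb P(E)\le\mathbb Q(\tau>\tfrac12)+\mathbb E|1-\Lambda_\zeta|.
$$

Markov's inequality bounds the first term by $2\,\mathbb E\tau$. ∎

#### 5.2.2 Proof of Lemma 2

The time $\tau$ can be generated by tossing an independent coin after every jump into $B$. The walk stopped at $\tau$ is therefore Markov. For $\lambda>0$, define

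$$
g_\lambda(v,u)=\mathbb E_v\int_0^\tau e^{-\lambda t}\mathbf 1\{Y_t=u\}\,dt,
\qquad \varphi_\lambda(u)=\mathbb E_ue^{-\lambda\tau}.
$$

We first show that

$$
\mathbb E\int_0^\tau e^{-\lambda t}\mathbf 1\{Y_t=u\}\,a_t\,dt
\le\rho\Big(\sum_vg_\lambda(v,u)+2g_\lambda(u,u)\Big). \tag{4}
$$

Regard the discount as additional killing at rate $\lambda$. Let $\beta_v$ be the probability that an excursion beginning with a jump $u\to v$ returns to $u$ alive. Set $\beta_v=0$ if $\mathsf C_{uv}=0$. The Markov property gives $\beta_vg_\lambda(u,u)\le g_\lambda(v,u)$.

Measure time by $\ell_u$. Returning excursions with first step $v$ form a Poisson process of rate $\mathsf C_{uv}\beta_v$. Independently, the walk is lost at rate

$$
q=\lambda+\sum_v\mathsf C_{uv}(1-\beta_v)=1/g_\lambda(u,u).
$$

Given survival until $\ell_u=s$, the count $J_{uv}$ is Poisson with mean $\mathsf C_{uv}\beta_vs$. The conditional mean of $a_t$ at that moment is

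$$
\sum_v\big[\beta_vs+\mathsf C_{uv}(1-\beta_v)^2s^2\big]\le s\sum_v\beta_v+qs^2.
$$

Integrating the right side against $e^{-qs}\,ds$ gives $(\sum_v\beta_v+2)/q^2$. The probability of reaching $u$ alive equals $q$ times the expected time spent there alive, so it is at most $q\rho$. Multiplying these two bounds proves (4).

The Markov property at time $t$ gives

$$
\mathbb E[V_\tau e^{-\lambda\tau}]
=\sum_u\varphi_\lambda(u)\,\mathbb E\int_0^\tau e^{-\lambda t}\mathbf 1\{Y_t=u\}\,a_t\,dt
$$

and $g_\lambda(v,u)\varphi_\lambda(u)=\mathbb E_v[\ell_u(\tau)e^{-\lambda\tau}]$. Insert (4) and integrate over $\lambda\in(0,\infty)$:

$$
\mathbb E\frac{V_\tau}{\tau}
\le\rho\sum_v\mathbb E_v\sum_u\frac{\ell_u(\tau)}{\tau}
+2\rho\sum_u\mathbb E_u\frac{\ell_u(\tau)}{\tau}\le3d\rho .
$$

The last step uses $\sum_u\ell_u(\tau)=\tau$. This is where $d^2$ possible transitions cost only a factor $d$. ∎

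### 5.3 Proof of Theorem 2

Keep $D$ and $e_*$ from Subsection 5.1, and put $\rho=r/R$.

For a vertex set $W\ni x$, a *$W$-cut* assigns to every vertex outside $W$ a bijection from its incoming to its outgoing edges. We require that following successors from any edge leads to $W$. A cut partitions the edges into trails with both endpoints, and no interior vertex, in $W$. Cuts of $D$ exist because every Eulerian circuit induces one.

For a cut $c$, let $\mathsf C^c_{uv}$ count its trails from $u$ to $v$. This collapsed multigraph on $W$ is balanced, with degrees $N_u$.

Choose a uniform $W$-cut and independent uniform orders of the outgoing edges at the vertices of $W$. The *$W$-walk* starts at $x$, follows the orders in $W$, and follows the cut elsewhere. It makes $R$ excursions but need not use every edge. Let $P_W$ be the law of its first $r$ excursions, as an edge sequence.

**Proposition 2 (Removing a retained vertex).** *For $w\in W\setminus\{x\}$,*

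$$
d_{\rm TV}(P_W,P_{W\setminus\{w\}})\le3\rho+8\rho\log(1/\rho)\,\mathbf 1\{rp_w<1\}.
$$

**Proposition 3 (Averaging collapsed chains).** *Let $c$ be a uniform $G$-cut. Let $Q_c$ be the law of $r$ excursions from $x$ of the chain with kernel $\mathsf C^c_{uv}/N_u$. Then the mixture $\mathbb EQ_c$ is within $|G|^2\rho$ of the law of $\widehat X^{[r]}|_G$.*

These are proved in Subsections 5.5 and 5.6. They give the theorem in four comparisons.

1. The $\{x\}$-walk is a uniform Eulerian circuit from $x$, and its excursions are exchangeable. The word $X$ is obtained by conditioning $e_*$ to lie in the last excursion. For the first $r$ excursions, this is equivalent to conditioning $e_*$ to lie in none of them, an event of probability $1-\rho$. Replacing $X$ by the $\{x\}$-walk thus costs at most $\rho$.

2. Apply Proposition 2 once for each vertex of $G\setminus\{x\}$ to pass from $P_{\{x\}}$ to $P_G$.

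3. Given its cut $c$, the $G$-walk watched on $G$ is an urn walk on $\mathsf C^c$ with no reserved edges. Apply Proposition 1(i) to the component of $x$. Replacing the walk by $Q_c$ costs at most $84|G|\rho$.

4. Average over $c$ and apply Proposition 3.

Adding the errors proves Theorem 2. ∎

### 5.4 The determinant identity and exploration of a cut

In this subsection $D$ is any balanced multigraph. Put $L=\operatorname{diag}(N)-\mathsf C$ and $L^c=\operatorname{diag}(N|_W)-\mathsf C^c$. Let $H$ be the set of non-isolated vertices outside $W$, and let $\Omega_W(D)$ be the number of $W$-cuts.

**Lemma 3 (Mou and Qian, 2024, determinant identity for a directed multigraph).** *For equally long, possibly empty lists $I,J$ of distinct vertices of $W$,*

$$
\sum_{c}\det(L^c)_{I,J}=\det L_{(H,I),(H,J)}\prod_{s\in H}(N_s-1)!. \tag{5}
$$

*The sum is over all $W$-cuts, and $(H,I)$ denotes $H$ followed by $I$. Connectivity is not required.*

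Empty lists give $\Omega_W(D)=\det L_{HH}\prod_{s\in H}(N_s-1)!$. Hence $L_{HH}$ is invertible whenever a cut exists. Its inverse is then nonnegative, since $L_{HH}=\operatorname{diag}(N|_H)(\mathrm{Id}-P_{HH})$ with $P_{HH}$ substochastic. Lists of length one show that a uniform cut satisfies

$$
\mathbb EL^c=L_{WW}-L_{WH}L_{HH}^{-1}L_{HW}. \tag{6}
$$

Index each trail by its first edge $j$. Write $j^+$ for the head of that edge and $\sigma(j)\in W$ for the end of the trail. For $f:W\to\mathbb R$, let $h$ be the extension of $f$ with $Lh=0$ on $H$. Then

$$
\mathbb Ef(\sigma(j))=h(j^+). \tag{7}
$$

To see this, subdivide $j$ by a new vertex and add that vertex to $W$. The cuts are unchanged, and (7) is the new vertex's row of (6), applied to $f$.

An *exploration* reveals trails of a uniform cut one at a time, one successor edge per step. The choice of the next trail, or the decision to stop, may use the past and independent randomness. Let $\mathcal F_t$ be the resulting filtration, and put $m_j(t)=\mathbb E[f(\sigma(j))\mid\mathcal F_t]$.

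**Lemma 4 (Subordination).** *At a step that extends trail $i$, every set $S$ of trail indices satisfies*

$$
\Big|\sum_{j\in S}\Delta m_j\Big|\le|\Delta m_i|.
$$

*Moreover, $\operatorname{Var}\mathsf C^c_{uv}\le\mathbb E\,\mathsf C^c_{uv}$ for all $u,v\in W$.*

**Proof.** Contract every revealed full or partial trail to a single edge. The resulting multigraph is balanced, and its cuts correspond bijectively to the cuts extending what has been revealed. So (7) applies conditionally at every step.

Suppose the step appends an edge $s\to s'$ to trail $i$. Let $h$ and $h'$ be the harmonic extensions before and after the step, and let $L'$ be the new Laplacian. Outside $W$, only row $s$ changes.

If $s$ becomes isolated, then $h'=h$ on the remaining vertices. Otherwise, $L'h$ vanishes outside $W$ except at $s$, where it equals $\delta=h(s')-h(s)$. Therefore

$$
(h'-h)|_H=-\delta\,(L'_{HH})^{-1}\mathbf 1_{\{s\}},
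$$

and all coordinates of this vector have the same weak sign.

For $j\ne i$, the head of the contracted edge $j$ is unchanged. By (7), the increments $\Delta m_j$ with $j\ne i$ all have the same weak sign. Also, $\sum_jf(\sigma(j))=\sum_{u\in W}N_uf(u)$ is deterministic, so these increments sum to $-\Delta m_i$. This proves the inequality when $i\notin S$. When $i\in S$, apply it to the complement of $S$.

For the variance bound, take $f=\mathbf 1_{\{v\}}$ and let $S$ be the edges leaving $u$. Explore these trails in a fixed order. Orthogonality of martingale increments gives

$$
\operatorname{Var}\mathsf C^c_{uv}
\le\sum_{i\in S}\mathbb E\sum_{\text{steps extending }i}(\Delta m_i)^2
\le\sum_{i\in S}\operatorname{Var}f(\sigma(i))
\le\mathbb E\,\mathsf C^c_{uv}.\qquad∎
$$

### 5.5 Proof of Proposition 2

Put $W'=W\setminus\{w\}$. Expectations refer to the $W$-walk and its cut.

**Step 1: the likelihood ratio.** Let $\gamma$ be a trail consisting of $r$ excursions from $x$. The remaining multigraph $D-\gamma$ is balanced; write $N'_u$ for its degrees. The walk begins with $\gamma$ exactly when its cut and orders extend those prescribed by $\gamma$. Hence

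$$
P_W(\gamma)=\frac{\Omega_W(D-\gamma)}{\Omega_W(D)}\prod_{u\in W}\frac{N'_u!}{N_u!}. \tag{8}
$$

This formula also holds for $R$ excursions, and it depends only on the edges used. The $R$ excursions of the $W$-walk are therefore exchangeable.

Let $Z=L^c_{ww}$, the number of trails from $w$ to $W'$. Write $z(D)$ for its mean under a uniform cut of $D$, and abbreviate $z=z(D)$. Identity (5) with $I=J=(w)$ gives

$$
\Omega_{W'}(D)=(N_w-1)!\,z(D)\,\Omega_W(D).
$$

In particular, $z>0$. If $P_W(\gamma)>0$ and $N'_w\ge1$, the same identity holds for $D-\gamma$. Then (8) gives

$$
\frac{P_{W'}(\gamma)}{P_W(\gamma)}=\frac{N_w}{N'_w}\,\frac{z(D-\gamma)}{z}\ge\frac{z(D-\gamma)}z .
$$

The lower bound also holds when $N'_w=0$, because $z(D-\gamma)=0$ in that case.

Let $K$ count the trails from $w$ to $W'$ contained in $\gamma$. Exchangeability of the excursions gives $\mathbb EK\le\rho z$. Since $z(D-\gamma)=\mathbb E[Z\mid\gamma]-K$, we obtain

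$$
d_{\rm TV}(P_W,P_{W'})
\le\mathbb E\Big(1-\frac{z(D-\gamma)}z\Big)_+
\le\rho+\mathbb E\Big[1\wedge\frac{|\xi|}z\Big],
\qquad \xi=\mathbb E[Z\mid\gamma]-z. \tag{9}
$$

**Step 2: a dominating martingale.** Explore the cut along $\gamma$. The martingale $\xi_t=\mathbb E[Z\mid\mathcal F_t]-z$ starts at zero and ends at $\xi$.

Let $\chi_i$ indicate that exactly one endpoint of trail $i$ is $w$. Define a second martingale by $\eta_0=0$ and, at a step extending $i$,

$$
\Delta\eta_t=\Delta\,\mathbb E[\chi_i\mid\mathcal F_t].
$$

Take $f=\mathbf 1_{\{w\}}$. Then $\chi_i$ is $f(\sigma(i))$ or $1-f(\sigma(i))$, according to the tail of $i$. Also, $N_w-Z$ is the sum of $f(\sigma(j))$ over the edges $j$ leaving $w$. Lemma 4 therefore gives $|\Delta\xi_t|\le|\Delta\eta_t|$.

The final value of $\eta_t$ is $\eta=\sum_i(\chi_i-\pi_i)$. The sum is over the trails of $\gamma$, and $\pi_i$ is the conditional mean of $\chi_i$ when trail $i$ is started. Since $\gamma$ begins and ends at $x\ne w$, we have $\sum_i\chi_i=2K$. Thus $\mathbb E\sum_i\pi_i=2\,\mathbb EK\le2\rho z$, and

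$$
\mathbb E|\eta|\le4\rho z,\qquad
\mathbb E\xi^2\le\mathbb E\eta^2=\mathbb E\sum_i\pi_i(1-\pi_i)\le2\rho z. \tag{10}
$$

**Step 3: conclusion.** We use the weak-type inequality of Burkholder (1984). If two finite martingales start at zero and satisfy $|\Delta\xi_t|\le|\Delta\eta_t|$, then their final values satisfy $\lambda\Pr(|\xi|\ge\lambda)\le2\,\mathbb E|\eta|$ for all $\lambda>0$. With (10), this yields

$$
\mathbb E\Big[1\wedge\frac{|\xi|}z\Big]\le\rho+\int_\rho^1\frac{8\rho}s\,ds=\rho+8\rho\log\frac1\rho .
$$

Together with (9), this proves the proposition when $rp_w<1$.

Now suppose $rp_w\ge1$. By (7), $z/N_w$ is the probability that the empirical chain from $w$ reaches $W'$ before returning to $w$. This is at least the probability of reaching $x$ first. The latter equals $Rp_w/N_w$, by balance for the chain watched on $\{x,w\}$. So $z\ge Rp_w\ge1/\rho$, and (10) gives $\mathbb E|\xi|/z\le\sqrt{2\rho/z}\le\sqrt2\,\rho$. The right side of (9) is then at most $3\rho$. ∎

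### 5.6 Proof of Proposition 3

Put $\overline{\mathsf C}=\mathbb E\,\mathsf C^c$ and $\Delta=\mathsf C^c-\overline{\mathsf C}$. By (7), the chain $\widehat X|_G$ has kernel $\overline{\mathsf C}_{uv}/N_u$. The rows and columns of $\Delta$ sum to zero, and $\Delta$ vanishes wherever $\overline{\mathsf C}$ does.

Fix $c$ and let $\mathsf C^\theta=\overline{\mathsf C}+\theta\Delta$. For $0\le\theta<1$ we have $\mathsf C^\theta\ge(1-\theta)\overline{\mathsf C}$ entrywise. The kernel $\mathsf C^\theta_{uv}/N_u$ is therefore irreducible on $G$, with invariant measure $N$. In $r$ excursions from $x$, it makes $\rho\,\mathsf C^\theta_{uv}$ transitions from $u$ to $v$ on average.

Let $q_\theta(\omega)$ be the probability of a path $\omega$ of $r$ excursions. It is a polynomial in $\theta$. If the $t$th transition of $\omega$ is $u\to v$, put $s_t=\Delta_{uv}/\mathsf C^\theta_{uv}$. Then

$$
q''_\theta(\omega)=q_\theta(\omega)\Big[\Big(\sum_ts_t\Big)^2-\sum_ts_t^2\Big].
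$$

Under $q_\theta$, the $s_t$ are bounded martingale differences, and the path length has finite mean. The two terms in brackets therefore have equal expectations. It follows that

$$
\sum_\omega|q''_\theta(\omega)|
\le2\rho\sum_{u,v}\frac{\Delta_{uv}^2}{\mathsf C^\theta_{uv}}
\le\frac{2\rho}{1-\theta}\sum_{u,v}\frac{\Delta_{uv}^2}{\overline{\mathsf C}_{uv}} .
$$

For each $\omega$, Taylor's formula reads $q_1-q_0=q'_0+\int_0^1(1-\theta)q''_\theta\,d\theta$. The term $q'_0$ is linear in $\Delta$, so its average over $c$ vanishes. Hence

$$
\frac12\sum_\omega\big|\mathbb Eq_1(\omega)-q_0(\omega)\big|
\le\rho\sum_{u,v}\frac{\operatorname{Var}\mathsf C^c_{uv}}{\overline{\mathsf C}_{uv}}\le|G|^2\rho ,
$$

where the last step is Lemma 4. ∎

### 5.7 Proof of Theorem 3

For a path $\omega$, let $T$ be the position of its first nonzero letter. For a fixed $t$, define

$$
E_1=\{\omega_1=0,\ T\le t,\ \omega_{T+1}\ne\omega_T\},\qquad
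E_2=\{\omega_1=0,\ T\le t,\ \omega_{T+1}=\omega_T\ne\omega_{T+2}\}.
$$

Consider a Markov chain started at $0$, and condition on its path up to $T\le t$. If $p$ is the holding probability at $\omega_T$, the two events have conditional probabilities $1-p$ and $p(1-p)$. So every mixture gives $E_2$ no more mass than $E_1$. A word for which $E_1$ is impossible is therefore at distance at least $\Pr(E_2)/2$ from every mixture, on any segment that determines both events.

For (a), take $t=k-2$ and $m=\min\{d-1,\lfloor n/4\rfloor\}$. Let $X$ be uniform among words with cyclic counts

$$
\mathsf C_{0j}=\mathsf C_{jj}=\mathsf C_{j0}=1\quad(1\le j\le m),\qquad \mathsf C_{00}=n-3m .
$$

This law is Markov exchangeable. It is invariant under rotation, hence stationary, and it excludes $E_1$.

We have $\Pr(X_1=0)=1-2m/n\ge1/2$. Given $X_1=0$, the $n-2m$ excursions appear in uniform order. The event $E_2$ occurs exactly when one of the first $k-3$ excursions leaves $0$. Thus

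$$
\Pr(E_2)\ge\tfrac12\big(1-e^{-m(k-3)/n}\big).
$$

Since $m\ge\min\{d/2,n/8\}$ and $k-3\ge k/4\ge1$, we have $m(k-3)/n\ge\frac18\min\{1,dk/n\}$. The inequality $1-e^{-y}\ge0.9y$ on $[0,1/8]$ proves (a).

For (b), take $t=r+1$. Start at $0$ and concatenate $R-1$ excursions in uniform order. Of these, $m$ are $0\to j\to j\to0$, one for each $j\le m$, and the rest are loops at $0$. This word is uniform given its bag and contains $R$ zeros. Both events are determined by the first $r$ excursions, $E_1$ is impossible, and $\Pr(E_2)\ge1-e^{-mr/R}$. ∎

## 6 Discussion and conclusion

The worst-case error in the finite de Finetti theorem for stationary Markov exchangeable words has order $\min\{1,dk/n\}$. The stationary empirical chain attains it. The lower bound comes from letters that occur only twice, which is why no alphabet-free estimate can hold for the whole word.

Such letters cause no loss once they are deleted from the observed path. The identity of Mou and Qian says that the empirical chain gives the mean of the collapsed counts under a uniform cut. Applying it at every step of an exploration also controls their fluctuations, and this yields a comparison of path laws.

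We have not determined the optimal dependence on $G$ in Theorem 2. The lower bound is linear in $|G|$, while the upper bound is quadratic and has a logarithm for rarely visited members of $G$. Whether the empirical chain achieves $O(|G|r/R)$ on every subgraph remains open.
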